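# Separating Many Linear Clusters - Sharp Kullback-Leibler Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

LINSCAN rests on the premise that thin clusters which are far apart in Kullback-Leibler (KL) divergence can be told apart even where they cross. We determine how far apart they must be. Consider a mixture of any number of Gaussians in $\mathbb R^d$, with any weights, each having $k$ long axes, a common size and condition number of order $\tau$. We prove that the points can be labeled once the pairwise symmetrized divergences exceed $\tau^{1-1/(k+1)}$, and that the clusters can be recovered from polynomially many samples once they exceed $\tau^{1-1/\min(k+1,\,d-k)}$. Both exponents are optimal for all $k$ and $d$. Below the first, almost every point can be mislabeled. Below the second, finding even one cluster can require $\exp(\tau^c)$ samples. In particular, faults can be mapped long after their earthquakes can no longer be assigned to them, whereas for linear clusters in space both tasks fail together, at divergence $\sqrt\tau$.

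## 1 Introduction

Guarantees for clustering a Gaussian mixture usually assume that the clusters are round, or that any two overlap so little that the overlaps can be added up over all the other clusters. Neither assumption suits a network of seismic faults [17]. Faults are thin, and one of them can be crossed by very many others.

The LINSCAN algorithm of Dennehy, Zou, Semnani, Fialko and Cloninger [8] approaches such data by turning neighborhoods into Gaussians and comparing these with a distance derived from the KL divergence. Its authors establish metric-like properties of the distance and show experimentally that it separates crossing clusters. In this paper, we ask when a large divergence guarantees that the clusters can be separated by any method, and we answer the question up to factors $\tau^{o(1)}$.

### 1.1 Motivating Problem

Consider quasi-linear clusters (QLCs) of length $1$ and thickness $\delta$, so that their condition number is $\tau=\delta^{-2}$. Two concentric QLCs at angle $\theta$ have divergence about $\tau\sin^2\theta$, and they are nearly disjoint as soon as this is large. With many clusters, however, the small overlaps accumulate.

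There are two natural goals. *Labeling* assigns each point to its cluster. *Recovery* finds the positions, orientations and weights of the clusters, which is what one needs to measure angles between faults. For each goal we seek the smallest pairwise divergence that suffices, however many clusters there are and however they are arranged.

### 1.2 Contributions

1. We find the sharp threshold for labeling (Theorem 3.1). It is attained by a greedy algorithm that does not depend on the order of the points, tolerates outliers, and needs only $\tau^\epsilon\log n$ points per cluster on average.
2. We find the sharp threshold for recovery (Theorem 3.2). Across it, the sample complexity jumps from polynomial to stretched exponential.
3. For clusters of codimension one, such as faults, we show that DBSCAN with the LINSCAN distance and a new core test finds every cluster at any polynomially large separation, provided no weight is superpolynomially small (Theorem 3.3).

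The critical divergence is $\tau^\gamma$, with $\gamma$ as follows.

| Clusters | Recovery | Labeling |
|---|---|---|
| lines in $\mathbb R^2$ | $0$ | $1/2$ |
| planes in $\mathbb R^3$ | $0$ | $2/3$ |
| lines in $\mathbb R^d$, $d\ge3$ | $1/2$ | $1/2$ |
| $k$-planes in $\mathbb R^d$ | $\gamma_{\rm rec}=1-\frac1{\min(k+1,\,d-k)}$ | $\gamma_{\rm lab}=1-\frac1{k+1}$ |

### 1.3 Notation

Fix $1\le k<d$, $\Lambda>1$ and $0<\epsilon<1/2$. Put $q=d-k$ and $\tau=\delta^{-2}$. Constants $c,C$, and those implied by $\lesssim$, may depend on $d,\Lambda,\epsilon$. All statements hold for sufficiently large $\tau$.

Let $\Pi_V$ be the orthogonal projection onto $V$, and let $\Sigma_V=\Pi_V+\delta^2\Pi_{V^\perp}$. The class $\mathcal G$ consists of the Gaussians $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ such that
$$\Lambda^{-1}\Sigma_V\preceq\Sigma\preceq\Lambda\Sigma_V$$
for some $k$-dimensional subspace $V$. We fix such a $V$ for each Gaussian and call $F=\mu+V$ its *axis*.

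A *mixture* $\pi$ gives positive weights $w_1,\dots,w_K$, of sum one, to components $G_1,\dots,G_K\in\mathcal G$. We observe $n$ independent samples from $P_\pi=\sum_iw_iG_i$. Let $J(P,Q)=KL(P|Q)+KL(Q|P)$. A mixture or family is *$\gamma$-separated* if $J(G_i,G_j)\ge\tau^\gamma$ whenever $i\ne j$.

For subspaces $W,W'\subset\mathbb R^{d+1}$ of equal dimension, $\|W-W'\|$ is the operator norm of $\Pi_W-\Pi_{W'}$. On the unit sphere $\mathbb S\subset\mathbb R^{d+1}$ we put $W(r)=\{x\in\mathbb S:\operatorname{dist}(x,W)\le r\}$.

## 2 Background: Divergences and the Plane Transform

### 2.1 Divergences Between Gaussians

Writing $\|x\|_A^2=x^TAx$, we have
$$2J(P,Q)+2d=\mathbb E_P\|X-\mu_Q\|^2_{\Sigma_Q^{-1}}+\mathbb E_Q\|X-\mu_P\|^2_{\Sigma_P^{-1}}.\tag{1}$$
Let $\Gamma_P$ be the second moment matrix of $(1,X)$ under $P$. The first term on the right equals $\|\Gamma_Q^{-1/2}\Gamma_P^{1/2}\|_F^2-1$. The Frobenius norm is submultiplicative, so
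$$1+J(P,P')\lesssim(1+J(P,Q))\,(1+J(Q,P')).\tag{2}$$

The LINSCAN distance $D(P,Q)$ is
$$\tfrac12\|\Sigma_Q^{-1/2}\Sigma_P\Sigma_Q^{-1/2}-I\|_F+\tfrac1{\sqrt2}\|\mu_P-\mu_Q\|_{\Sigma_Q^{-1}}$$
plus the same expression with $P$ and $Q$ exchanged. Comparing terms with (1) gives
$$1+D\lesssim1+J\lesssim(1+D)^2.\tag{3}$$
Our positive results therefore also hold when separation is measured by $D$. Their optimality refers to $J$.

### 2.2 The Plane Transform

We use one nonelementary result, due to Drury [10] and Christ [7]. For $1\le\kappa<d$, integration over affine $\kappa$-planes maps $L^{(d+1)/(\kappa+1)}(\mathbb R^d)$ boundedly into $L^{d+1}$ of the invariant measure on such planes.

Put $h=d-\kappa$ and write planes as graphs $y=b+Ht$, with $t\in\mathbb R^\kappa$ and $y\in\mathbb R^h$. On bounded sets of $(b,H)$, the invariant measure is comparable to Lebesgue measure. By duality, the operator $X^*g(t,y)=\int g(y-Ht,H)\,dH$ satisfies
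$$\|X^*g\|_{(d+1)/h}\lesssim\|g\|_{(d+1)/d}\tag{4}$$
when the support of $g$ has bounded diameter. The position of the support is irrelevant, since translating $(b,H)$ amounts to a shear of $\mathbb R^d$.

### 2.3 Related Work

**Separated Gaussian Mixtures:** Regev and Vijayaraghavan [18] found the separation needed for spherical components. In fixed dimension it is a constant. For general covariances, clustering results such as [9] require a pairwise overlap that is small in terms of $K$. For lines in $\mathbb R^3$, simply adding up worst-case pairwise overlaps leads to the exponent $4/5$, against the true value $1/2$. Recent separation-dependent estimation rates [16, 19] concern a fixed number of components. The exponential lower bound of Moitra and Valiant [15] uses interlaced Gaussians whose separation tends to zero. Our lower bound builds on that idea, but for $q\ge2$ its separation tends to infinity polynomially.

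**Intersecting Manifolds:** The analyses in [1, 5, 6] allow curved clusters but keep their number fixed. The accumulation of overlaps, which produces our thresholds, does not arise there.

**Incidence Geometry:** Guth, Solomon and Wang [13] bounded the overlap of well-spaced tubes in $\mathbb R^2$ and $\mathbb R^3$, and the spacing $\sqrt\delta$ appears in their proof. We need a weighted bound for planes of every dimension, and we prove it by iterating (4). Iterations of a scale-invariant inequality also appear in [3, 12]. Our passage from thick to thin neighborhoods follows an idea in [13, §4.1].

**Other Borrowed Ideas:** Algorithm 1 is a sequential Hough transform [11], and our test functions are windowed ridgelets [4]. The lower bound for recovery exploits the overdetermination of the X-ray transform in $\mathbb R^3$, found by John [14]. It also uses lattices with non-vanishing determinant, as space-time codes do [2].

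## 3 New Results: The Two Thresholds

Throughout, $R=\lceil\delta^{-\eta}\rceil$, where $\eta=\eta(d,\epsilon)>0$ is a small constant fixed in Appendix C.

### 3.1 Labeling the Points

Let $\mathcal T$ be the family of slabs
$$T(z,V)=\{x:\ |x-z|\le2R,\ \operatorname{dist}(x,z+V)\le3R\delta\},$$
where $z\in\delta\mathbb Z^d$ and $V$ runs over a minimal $\delta$-net of the $k$-dimensional subspaces.

**Algorithm 1.** While points remain, choose the slab that contains the most remaining points, breaking ties by a fixed ordering of $\mathcal T$. Output those points as a cluster and delete them.

Each point lies in at most $\tau^C$ slabs, so the running time is $\tau^Cn\log n$. To score a clustering, we match components to output clusters injectively in the best possible way. A sample is *mislabeled* if it is not in the cluster matched to its component.

**Theorem 3.1.** *Suppose that $n/\log n\ge K\tau^\epsilon$.*

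*(a) If $\pi$ is $(\gamma_{\rm lab}+\epsilon)$-separated, Algorithm 1 mislabels at most $\tau^{-c}n$ samples in expectation. If $n_0\le n$ arbitrary points are added to the data, it mislabels at most $\tau^{-c}n+n_0$.*

*(b) There is a $(\gamma_{\rm lab}-\epsilon)$-separated mixture with equal weights on which every algorithm, even one that knows the mixture, labels only $O(\tau^{-\epsilon}n)$ samples correctly in expectation.*

The proof is in Appendix D.

### 3.2 Recovering the Clusters

Let $\operatorname{loss}_\beta(\pi,\pi')$ be the minimum of $\mathbb P\{J(G,G')>\tau^\beta\}$ over all couplings of $G\sim\pi$ and $G'\sim\pi'$. A small loss means that nearly all the weight sits on clusters with the right position and orientation.

**Theorem 3.2.**

*(a) There is an estimator $\hat\pi$ such that $\mathbb E\operatorname{loss}_\epsilon(\pi,\hat\pi)\le\tau^{-c}$ whenever $\pi$ is $(\gamma_{\rm rec}+\epsilon)$-separated and $n\ge K^2\tau^d$.*

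*(b) There are a $(\gamma_{\rm rec}-\epsilon)$-separated family of at most $\tau^{d^2}$ members of $\mathcal G$, a partition of it into $L\ge\tau^{\epsilon/8}$ classes, and a mixture $\pi_l$ on each class, such that*
$$\|P_{\pi_l}-P_{\pi_{l'}}\|_{TV}\le\exp(-c\tau^{\epsilon/4})\quad\text{for all }l,l'.$$

Since $\epsilon$ may be decreased, part (a) locates the clusters to within any positive power of $\tau$ in divergence.

To interpret (b), choose $l$ uniformly at random and take fewer than $\exp(c\tau^{\epsilon/4}/2)$ samples. Then no procedure can name even one component of $\pi_l$ with probability above $2/L$, even if it is given the family. When $0<2\beta<\gamma_{\rm rec}-\epsilon$, inequality (2) shows that no Gaussian is within $\tau^\beta$ of two members of the family. Hence every estimator has average $\operatorname{loss}_\beta$ at least $1-2/L$.

Recovery below the labeling threshold uses signed counts. Let $\zeta$ be a random vector in the unit ball of $\mathbb R^d$, and let $\omega$ be an independent random number with $1\le|\omega|\le2$. Both have fixed smooth symmetric densities. For $z\in\mathbb R^d$ and a unit vector $\nu$, put
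$$r=R^3\delta,\qquad\xi=\zeta/R+\omega\nu/r,\qquad\psi_{z,\nu}(x)=\mathbb E\,e^{i\xi\cdot(x-z)}.\tag{5}$$
This real function oscillates across the hyperplane $z+\nu^\perp$, so a cluster that crosses the hyperplane contributes almost nothing to its mean.

**Algorithm 2** (for $k=d-1$, given a lower bound $w_0$ on the weights). Let $z$ run over the points of $\delta\mathbb Z^d$ within $2R$ of a sample, and $\nu$ over a minimal $\delta$-net of unit vectors. Call $\mathcal N(z,\Sigma_{\nu^\perp})$ *core* if the sample mean of $\psi_{z,\nu}$ is at least $w_0/2$. Join two core Gaussians when $D\le\tau^{\epsilon/4}$, and output the connected components.

**Theorem 3.3.** *Let $k=d-1$ and fix $B>0$. Suppose that $\pi$ is $\epsilon$-separated, all its weights are at least $w_0=\tau^{-B}$, and $n\ge\tau^{2B+1}$. With probability at least $1-1/\tau$, Algorithm 2 outputs exactly $K$ groups, and they can be numbered so that $J(P,G_i)\le\tau^{\epsilon/4}$ for every $P$ in group $i$. The running time is polynomial in $n$ and $\tau$.*

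The proofs are in Appendices E and F.

### 3.3 Motivation of the Exponents

Both thresholds come from the following estimate, which is proved in Appendix A.

**Proposition 3.4.** *Let $1\le m\le d$, $h=d+1-m$, $p=(d+1)/h$ and $0<\rho\le1/2$. Let $W_j$ be finitely many $m$-dimensional subspaces of $\mathbb R^{d+1}$, at most two in any ball of radius $\rho^{1/m}$. Then for all $v_j\ge0$ and $\eta>0$,*
$$\int_{\mathbb S}\Big(\sum_jv_j1_{W_j(5\rho)}\Big)^p\le C_{d,\eta}\,\rho^{h-\eta}\sum_jv_j^p.$$

Up to the factor $\rho^{-\eta}$, this is the bound that disjoint sets would satisfy. At thickness $\delta$, a spacing of $\delta^{1/m}$ corresponds to the divergence $\tau^{1-1/m}$.

In homogeneous coordinates, the points of an axis form a subspace of dimension $k+1$. The hyperplanes containing the axis form the orthogonal complement, of dimension $d-k$. Labeling requires that a typical point of a cluster avoid the other clusters. For recovery it is also enough that a typical hyperplane containing the cluster contain no other nearby cluster. This accounts for the minimum in $\gamma_{\rm rec}$.

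## 4 Conclusion

We have determined the divergences at which arbitrarily many crossing clusters can be labeled and recovered. The two thresholds coincide exactly when $d\ge2k+1$.

The results concern straight clusters of a common size, up to constants, and they do not analyze the nearest-neighbor embedding of LINSCAN itself. Our recovery procedures run in polynomial time when $d\ge2k+1$ and in the setting of Theorem 3.3, which between them cover every $k$ for $d\le3$. For $2\le d-k\le k$ we prove only a polynomial sample bound at the threshold.

## A Proof of Proposition 3.4

If $m=1$, or if $\rho$ is bounded below, the sets $W_j(5\rho)$ have bounded overlap and measure $O(\rho^h)$, and the claim follows. So let $\kappa=m-1\ge1$ and let $\rho$ be small.

**Coordinates.** Cover $\mathbb S$ and the Grassmannian by boundedly many small balls. It suffices to integrate over one cap, with all $W_j$ in one ball and all $W_j(5\rho)$ meeting the cap.

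After a rotation, write the points of the cap as multiples of $(1,t,y)$, with $t\in I_0=[-\frac12,\frac12)^\kappa$ and $y\in\mathbb R^h$. Then $W_j$ is the graph of an affine map $A_j(t)=b_j+H_jt$ with bounded coefficients. The map $W\mapsto(b,H)\in\mathbb R^{mh}$ is bi-Lipschitz, and points of the cap in $W_j(5\rho)$ satisfy $|y-A_j(t)|\le C\rho$. Let $\lambda$ be the measure with mass $v_j$ at $A_j$.

For a cube $I$ with side $\ell$ and center $t_I$, let $\mathcal Q(I,r)$ be the partition of the affine maps into grid cubes of side $r$ in the coordinates $(A(t_I),\ell H)$. Fix an integer $S\ge2$. For $\ell\in\{1,S^{-1},S^{-2},\dots\}$, tile $I_0$ by cubes $I$ of side $\ell$ and set
$$E(\ell,r)=\ell^\kappa\sum_I\sum_{Q\in\mathcal Q(I,r)}\lambda(Q)^p.$$

**One step.** We claim that, with $C_1$ depending only on $d$,
$$E(\ell/S,r)\le C_1\,E(\ell,Sr)^{1-1/m}\,E(\ell,r)^{1/m}.\tag{6}$$

Fix $I$ and rescale $t$ and $y$ so that $I=I_0$ and $r=1/S$. Let $I'$ run over the subcubes of side $1/S$. A cell $Q'\in\mathcal Q(I',1/S)$ has bounded diameter, so it meets $O(1)$ cells $U\in\mathcal Q(I,1)$. By Hölder's inequality over $U$ and $I$, it suffices to prove for each $U$ that
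$$S^{-\kappa}\sum_{I',Q'}\lambda(Q'\cap U)^p\lesssim\lambda(U)^{p(1-1/m)}\Big(\sum_{Q\subset U}\lambda(Q)^p\Big)^{1/m},\tag{7}$$
where $Q\in\mathcal Q(I,1/S)$.

Let $g(A)$ be the $\lambda$-measure of the part of $U$ within distance $C_0/S$ of $A$, for a large $C_0=C_0(d)$. Then
$$\|g\|_1\lesssim S^{-mh}\lambda(U),\qquad\|g\|_p^p\lesssim S^{-mh}\sum_{Q\subset U}\lambda(Q)^p.$$

Choose $A'\in Q'$ and let $\Omega(Q')=\{(t,y):t\in I',\ |y-A'(t)|\le1/S\}$. This set has measure comparable to $S^{-\kappa-h}$. If $(t,y)\in\Omega(Q')$ and $A=(b,H)\in Q'$, then $|y-A(t)|\lesssim1/S$. Hence $(y-\tilde Ht,\tilde H)$ is within $C_0/S$ of $A$ whenever $|\tilde H-H|\le1/S$. It follows that
$$X^*g\gtrsim S^{-\kappa h}\sum_{I',Q'}\lambda(Q'\cap U)\,1_{\Omega(Q')}.$$
Since $(\sum a_i)^p\ge\sum a_i^p$, the left side of (7) is $\lesssim S^{\kappa hp+h}\|X^*g\|_p^p$.

By (4) and Hölder's inequality,
$$\|X^*g\|_p\lesssim\|g\|_{(d+1)/d}\le\|g\|_1^{1-1/m}\|g\|_p^{1/m}.$$
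After taking $p$-th powers, the bounds on $g$ contribute the factor $S^{-\kappa hp-h}$. The powers of $S$ cancel, which proves (7).

**Iteration.** Choose $N$ with $S^{-N-1}<\rho\le S^{-N}$, and let $I$ have side $S^{-N}$. For $t\in I$, the maps $A_j$ with $|y-A_j(t)|\le C\rho$ lie in $O(1)$ cells of $\mathcal Q(I,S^{-N})$, because their slopes are bounded. Each cell arises for a set of $y$ of measure $O(S^{-Nh})$. The integral in the proposition is therefore $\lesssim S^{-Nh}E(S^{-N},S^{-N})$.

Applying (6) $N$ times gives
$$E(S^{-N},S^{-N})\le C_1^N\prod_{i=0}^NE(1,S^{-i})^{\mathbb P(Y=i)},\qquad Y\sim\operatorname{Bin}(N,1/m).$$
By the spacing hypothesis, a cube of side $S^{-i}$ contains $\lesssim S^{mh((N+1)/m-i)_+}$ of the $A_j$. Thus
$$E(1,S^{-i})\lesssim S^{C((N+1)/m-i)_+}\sum_jv_j^p.$$
Since $\mathbb E((N+1)/m-Y)_+\le1+\sqrt N$, the integral is
$$\lesssim\rho^h\,C_1^N\,S^{C(1+\sqrt N)}\sum_jv_j^p.$$
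Choosing $S$ with $C_1\le S^{\eta/2}$ completes the proof. ∎

## B Typical Points and Crossings

For $x\in W(1/2)$, let $\bar x$ be the unit vector in the direction of $\Pi_Wx$, so that $|x-\bar x|\le2\operatorname{dist}(x,W)$. Let $\sigma_{W,b}$ be the uniform probability measure on $W(b)$, including the case $b=0$. By rotation invariance, $x\mapsto\bar x$ sends $\sigma_{W,b}$ to $\sigma_{W,0}$.

Given subspaces $W_j$ with weights $w_j>0$, define the capped multiplicity
$$f_u(x)=\sum_j\min(w_j/u,1)\,1_{W_j(\rho)}(x).$$
It is nonincreasing in $u$.

**Lemma B.1.** *Under the hypotheses of Proposition 3.4, for $0\le b\le\rho$ and $M\ge1$,*
$$\sum_iw_i\,\sigma_{W_i,b}\{f_{w_i}>M\}\le C_{d,\eta}\,\rho^{-\eta}M^{-1/d}\sum_iw_i.$$

*Proof.* Define $\tilde f_u$ in the same way with $5\rho$ in place of $\rho$. If $x,x'\in W_i(\rho)$ have the same projection $\bar x$, then $f_u(x)\le\tilde f_u(x')$. Hence
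$$\sigma_{W_i,b}\{f_{w_i}>M\}\le\sigma_{W_i,\rho}\{\tilde f_{w_i}>M\}\lesssim M^{1-p}\rho^{-h}\int_{W_i(\rho)}\tilde f_{w_i}^{\,p-1}.$$
Group the indices by the power of two $u$ with $u\le w_i<2u$. Within a group, $\tilde f_{w_i}\le\tilde f_u$ and $\sum_iw_i1_{W_i(\rho)}\le2u\tilde f_u$. By Proposition 3.4, the sum to be estimated is at most a constant times
$$M^{1-p}\rho^{-h}\sum_uu\int\tilde f_u^{\,p}\le C_{d,\eta}M^{1-p}\rho^{-\eta}\sum_j\sum_uu\min(w_j/u,1)^p.$$
The inner sum is $O(w_j)$ because $p>1$. Finally, $p-1=m/h\ge1/d$. ∎

**Lemma B.2.** *Let $0\le b\le a\le\rho\le1/2$, and suppose that $\|W_j-W\|\ge\rho$ for all $j$. Let $v_j\ge0$, and suppose that $\sum_jv_j1_{W_j(\rho)}\le M$ on a set $E\subset\mathbb S$. Then*
$$\sum_jv_j\,\sigma_{W,b}(E\cap W_j(a))\lesssim M\,\frac a\rho\,\log\frac1\rho.$$

*Proof.* The sum is at most $M$, so we may assume that $a\le\rho/100$. Fix a power of two $\theta\in[\rho/2,1]$ and consider the $j$ with $\theta<\|W_j-W\|\le2\theta$. The restriction $\Phi_j$ of $\Pi_{W_j^\perp}$ to $W$ has norm in $(\theta,2\theta]$. If $x\in W(b)\cap W_j(a)$, then $|\Phi_j\bar x|\le3a$. This is impossible when $\dim W=1$, so assume that $\dim W\ge2$.

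Cover $W\cap\mathbb S$ by boundedly overlapping caps of diameter $\rho/(10\theta)$. Say that $j$ *visits* a cap if the cap contains $\bar x$ for some $x\in E\cap W(b)\cap W_j(a)$. For one such $x$ and any visitor $j'$ of the same cap,
$$\operatorname{dist}(x,W_{j'})\le5a+\rho/5\le\rho.$$
Since $x\in E$, the visitors of a cap have total weight at most $M$.

The set $\{|\Phi_j\bar x|\le3a\}$ lies in the band $\{|\bar x\cdot e|\le3a/\theta\}$, where $e$ is a top right singular vector of $\Phi_j$. This band occupies a fraction $O(a/\rho)$ of any of the caps. Summing over the caps and over $\theta$ proves the lemma. ∎

## C From Gaussians to Subspaces

**Parameters.** From now on,
$$\rho=\delta^{1-\epsilon/2},\qquad M=\delta^{-\epsilon/4}.$$
Write $X\lessapprox Y$ if $X\le R^CY$ for small $\delta$, with $C$ depending only on $d$. This notation absorbs constants, logarithms and $\rho^{-\eta}$. Only finitely many such exponents $C$ occur below. We fix $\eta$ so small that $R^{C+3}\le\delta^{-\epsilon/(4d)}$ for all of them.

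**Localization.** Tile $\mathbb R^d$ by cubes of side $R^4$, and assign each component to the cube containing its mean. Call a component *interior* if its mean is at least $R^3$ from the boundary of that cube. By averaging over translations of the tiling, we may arrange that the non-interior components of $\pi$ have total weight at most $2d/R$.

**Homogeneous coordinates.** When working in a cube, we take its center as the origin. To an axis $F=\mu+V$ we attach the $(k+1)$-dimensional subspace $W$ spanned by $(1,\mu)$ and $\{0\}\times V$. Then
$$\operatorname{dist}((1,x),W)\le\operatorname{dist}(x,F)\le(1+|\mu|)\operatorname{dist}((1,x),W).\tag{8}$$
The first inequality is clear. For the second, pair $(1,x)$ with $(-\nu\cdot\mu,\nu)\in W^\perp$, where $\nu$ is the unit normal pointing from $F$ to $x$.

Let $G,G'\in\mathcal G$ have means of norm at most $R^5$. By (8),
$$\operatorname{dist}(x,F')\lessapprox\operatorname{dist}(x,F)+(1+|x|)\|W-W'\|.$$
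Also $\|x-\mu'\|^2_{\Sigma'^{-1}}\lesssim|x-\mu'|^2+\delta^{-2}\operatorname{dist}(x,F')^2$. Inserting these bounds into (1) gives
$$J(G,G')\lessapprox1+\delta^{-2}\|W-W'\|^2.\tag{9}$$

For such $G,G'$ and any $1\le m\le d$, we obtain
$$J(G,G')\ge\tau^{1-1/m+\epsilon}\ \Longrightarrow\ \|W-W'\|\ge3\rho^{1/m}\ge3\rho,\tag{10}$$
$$\|W-W'\|<\rho\ \Longrightarrow\ J(G,G')\le\tau^\epsilon.\tag{11}$$

## D Proof of Theorem 3.1

### D.1 Part (a)

We apply Appendix B in each cube with $m=k+1$, forming $f_u$ from the components of that cube. The spacing hypothesis holds by (10).

Put $a=3R\delta$ and $\hat x=(1,x)/|(1,x)|$. Each $G_i$ has density $O(\delta^{-q})$, and $x\mapsto\hat x$ distorts volume by a factor $\lessapprox1$ on $\{|x|\le R^5\}$. Hence, for any subset $Z$ of this ball and any $(k+1)$-dimensional subspace $W$,
$$\hat Z\subset W(a)\ \Longrightarrow\ G_i(Z)\lessapprox\sigma_{W,a}(\hat Z).\tag{12}$$

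**Good samples.** The *body* of component $i$ is
$$B_i=\{x:\ |x-\mu_i|\le R,\ \operatorname{dist}(x,F_i)\le R\delta\}.$$
It is contained in a slab of $\mathcal T$, and $G_i(B_i)\ge1-e^{-cR^2}$. A sample $x$ from component $i$ is *good* if $i$ is interior, $x\in B_i$, and $f_{w_i}(\hat x)\le M$. By (8), (12) and Lemma B.1, a sample fails to be good with probability $O(1/R)$.

**Crossing samples.** Let $T=T(z,V)$. Every interior component whose body meets $T$ belongs to the cube containing $z$. Let $W_T$ be the subspace attached to $z+V$ in that cube. Call such a component *aligned* with $T$ if $\|W_i-W_T\|<\rho$. By (10), at most one component is aligned with $T$.

A sample is *$(T,u)$-crossing* if it is good, lies in $T$, and comes from a component of weight at most $u$ that is not aligned with $T$. Such a sample satisfies $f_u(\hat x)\le f_{w_i}(\hat x)\le M$ and $\hat x\in W_T(a)\cap W_i(a)$. Apply (12), and then Lemma B.2 to these components with $W=W_T$, $v_i=w_i/u$ and $E=\{f_u\le M\}$. The probability that a sample is $(T,u)$-crossing is
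$$\lessapprox uMa/\rho\lessapprox u\delta^{\epsilon/4},$$
and hence at most $u/R^2$.

It follows that, with probability at least $1-1/n$,
$$\#\{(T,s/n)\text{-crossing samples}\}\lesssim s/R^2+\log n\quad\text{for all }T\in\mathcal T,\ s\in\{1,\dots,n\}.\tag{13}$$
To see this, condition on one sample and apply Chernoff's bound to the others, for each of the at most $\tau^C$ slabs containing that sample. Then take a union bound over at most $n^2\tau^C$ events, noting that $\log\tau\lesssim\log n$.

**Misplaced samples.** Suppose that step $t$ of the algorithm removes $N_t$ points using the slab $T_t$. A sample is *well placed* if it is good and its component is aligned with the slab that removes it. Otherwise it is *misplaced*. A misplaced sample from component $i$, removed at step $t$, is of one of four kinds.

1. It is not good. The expected number of these is $O(n/R)$.
2. It has $nw_i\le R^2\log n$. The expected number of these is at most $KR^2\log n\le n/R$.
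3. It is good and $nw_i>RN_t$. Consider the first step at which this inequality holds for $i$. Since $B_i$ lies in a slab, fewer than $nw_i/R$ points remain in $B_i$ at that step. So there are at most $n/R$ such samples in all.
4. It is good and $R^2\log n<nw_i\le RN_t$. Then it is $(T_t,\min(1,RN_t/n))$-crossing, and $\log n<N_t/R$. By (13), step $t$ removes $O(N_t/R)$ such samples. The total is $O(n/R)$.

The expected number of misplaced samples is therefore $O(n/R)$.

**Matching.** Let $e_t$ count the misplaced samples and added points removed at step $t$. The other points removed at that step all come from one component. Match each component $i$ to the first step $t$, if any, that removes one of its well placed samples. This matching is injective.

Before that step, at most $N_t$ points remained in $B_i$, and the step removes at least $N_t-e_t$ of them. Thus at most $e_t$ well placed samples of component $i$ are removed later. The number of mislabeled samples is at most $n_0$ plus twice the number of misplaced samples. ∎

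### D.2 Part (b)

For $A\in\mathbb R^{q\times(k+1)}$, let $G_A$ be the law of $(t,y)\in\mathbb R^k\times\mathbb R^q$, where
$$t\sim\mathcal N(0,I),\qquad y\mid t\sim\mathcal N\big(A(1,t),\delta^2I\big).\tag{14}$$
The chain rule for the KL divergence gives $J(G_A,G_{A'})=\delta^{-2}\|A-A'\|_F^2$.

Write $A=(b,H)$ and let $V$ be the graph of $H$. At $x=(t,y)$, the precision form of $G_A$ is
$$\big(|t|^2+|y-Ht|^2\big)+(\delta^{-2}-1)|y-Ht|^2.$$
Term by term, this is within a factor $1+O(\|H\|)$ of $|x|^2+(\delta^{-2}-1)\operatorname{dist}(x,V)^2=x^T\Sigma_V^{-1}x$. So there is $c_0\in(0,1)$ such that $G_A\in\mathcal G$ whenever $\|A\|_F\le c_0$.

Put $s=\delta^{1/(k+1)+\epsilon}$, and give equal weight to all $G_A$ with $A\in s\mathbb Z^{q\times(k+1)}$ and $\|A\|_F\le c_0$. This mixture is $(\gamma_{\rm lab}-\epsilon)$-separated and has $K\gtrsim s^{-q(k+1)}$ components. Their densities satisfy $\int\max_Ag_A\lesssim\delta^{-q}$, because for fixed $t$ all the conditional means lie in a ball of radius $1+|t|$.

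Let $p_l$ be the largest posterior probability of a label for sample $l$. Then
$$\mathbb Ep_l=K^{-1}\int\max_Ag_A\lesssim(s^{k+1}/\delta)^q\le\tau^{-\epsilon}.$$

Condition on the data and on the output of the algorithm. The labels remain independent. For each of the at most $(n+1)^K$ matchings, the number $Z$ of correct labels satisfies $\mathbb Ee^Z\le\exp(2\sum_lp_l)$. By Jensen's inequality, the expected maximum of $Z$ over the matchings is at most
$$K\log(n+1)+2\sum_l\mathbb Ep_l\lesssim\tau^{-\epsilon}n.\qquad∎$$

## E Proofs of Theorems 3.2(a) and 3.3

### E.1 The Test Functions

Write $G\psi=\int\psi\,dG$. By (5), $|\psi_{z,\nu}|\le1$, and $\psi_{z,\nu}$ is a product of fixed Schwartz functions of $(x-z)/R$ and $\nu\cdot(x-z)/r$.

Say that $G\in\mathcal G$, with mean $\mu$ and axis $\mu+V$, *interacts* with $(z,\nu)$ if
$$|\mu-z|\le R^2,\qquad|\Pi_V\nu|\le Rr,\qquad|\nu\cdot(\mu-z)|\le R^3r.$$

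**Lemma E.1.**

*(i) If $|\mu-z|\lesssim\delta$ and $|\Pi_V\nu|\lesssim\delta$, then $G\psi_{z,\nu}\ge1-O(1/R)$.*

*(ii) If $G$ does not interact with $(z,\nu)$, then $|G\psi_{z,\nu}|\le C_N(R+|\mu-z|)^{-N}$ for every $N$.*

*(iii) If $G$ interacts with $(z,\nu)$ and $|\mu|\le R^5$, then the unit vector $\nu^*$ in the direction of $(-\nu\cdot z,\nu)$ satisfies $\operatorname{dist}(\nu^*,W^\perp)\lessapprox\delta$.*

*Proof.* We have
$$G\psi_{z,\nu}=\mathbb E\exp\big(i\xi\cdot(\mu-z)-\xi^T\Sigma\xi/2\big).$$
In case (i), both terms in the exponent are $O(1/R)$.

For (ii), let $X\sim G$ and consider the three conditions in turn.

- If $|\mu-z|>R^2$, then $|X-z|/R\ge\frac12|\mu-z|^{1/2}$ except with probability $e^{-c|\mu-z|^2}$. The decay of $\psi$ gives the bound.
- Otherwise, if $|\Pi_V\nu|>Rr$, then $|\Pi_V\xi|\ge R-1$. The expectation above is then at most $e^{-cR^2}$ in modulus.
- If only the last condition fails, then $\nu\cdot(X-z)/r$ has mean of modulus above $R^3$ and standard deviation $O(R)$. The decay of $\psi$ applies again.

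For (iii), a unit vector of $W$ has the form $\alpha(1,\mu)+(0,v)$, with $|\alpha|\le1$, $v\in V$ and $|v|\le1+|\mu|$. Its inner product with $(-\nu\cdot z,\nu)$ is $\alpha\,\nu\cdot(\mu-z)+\nu\cdot v$, which has modulus $\lessapprox\delta$. ∎

### E.2 Theorem 3.2(a) When $q\ge k+1$

Here $\gamma_{\rm rec}=\gamma_{\rm lab}$, and Appendix D.1 applies. For the slab $T(z,V)$ chosen at step $t$, let $\hat\pi$ give weight $N_t/n$ to $\mathcal N(z,\Sigma_V)$.

The samples couple $\hat\pi$ to the empirical distribution of the true components. By (11), every well placed sample gives a pair with $J\le\tau^\epsilon$. The empirical distribution is within expected total variation $\sqrt{K/n}$ of $\pi$. Hence
$$\mathbb E\operatorname{loss}_\epsilon(\pi,\hat\pi)\lesssim1/R+\sqrt{K/n}.\qquad∎$$

### E.3 Theorem 3.2(a) When $q\le k$

Here $\gamma_{\rm rec}=1-1/q$. Let $\varphi_\pi$ be the characteristic function of $P_\pi$, and let $\|\cdot\|_*$ be the $L^2$ norm on the ball of radius $1/\delta$. We will show that any two $(\gamma_{\rm rec}+\epsilon)$-separated mixtures satisfy
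$$\operatorname{loss}_\epsilon(\pi,\pi')\lesssim1/R+KR^{d/2}\|\varphi_\pi-\varphi_{\pi'}\|_*,\tag{15}$$
where $K$ is the number of components of $\pi$.

Granting this, let $\hat\pi$ be a $(\gamma_{\rm rec}+\epsilon)$-separated mixture that minimizes, to within $1/n$, the $\|\cdot\|_*$ distance to the empirical characteristic function. It can be chosen measurably from a countable dense family. The empirical characteristic function has variance at most $1/n$ at each frequency, so $\mathbb E\|\varphi_\pi-\varphi_{\hat\pi}\|_*\lesssim\delta^{-d/2}n^{-1/2}$. For $n\ge K^2\tau^d$, the expected loss is thus $\lesssim1/R+(R\delta)^{d/2}$, as required.

**Choosing a hyperplane for each component.** To prove (15), list the components of both mixtures together with their weights, which sum to $2$. In each cube, apply Appendix B to the complements $W_j^\perp$, with $m=q$. Taking complements preserves distances. By (10), a ball of radius $\rho^{1/q}$ therefore contains at most one subspace from each mixture.

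Let $i$ be an interior component of $\pi$, and take $z=\mu_i$. The map $\nu\mapsto\nu^*$ is a bijection from the unit sphere of $V_i^\perp$ onto that of $W_i^\perp$. Choose $\nu$ at random so that $\nu^*$ is uniform. Call $i$ *regular* if $\mathbb P\{f_{w_i}(\nu^*)\le M\}\ge1/2$. By Lemma B.1, the regular components carry all but $O(1/R)$ of the weight of $\pi$.

Every component $j$ that interacts with $(\mu_i,\nu)$ belongs to the same cube as $i$. By Lemma E.1(iii), it satisfies $\nu^*\in W_j^\perp(a)$ for a fixed $a\lessapprox\delta$. Call $j$ *far* if $\|W_j-W_i\|\ge\rho$. Lemma B.2, with $W=W_i^\perp$ and $b=0$, gives
$$\mathbb E\Big[1\{f_{w_i}(\nu^*)\le M\}\sum_{j\text{ far, interacting}}\min(w_j/w_i,1)\Big]\lessapprox\delta^{\epsilon/4}.$$
For each regular $i$ there is therefore a direction $\nu_i$ for which the sum is at most $1/R$. No term of that sum can equal $1$. So the far components that interact with $(\mu_i,\nu_i)$ have total weight at most $w_i/R$.

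**Comparing weights.** By (10), the only components of the cube that are not far are $i$ itself and at most one component $i'$ of $\pi'$. Let $w'_i$ be the weight of $i'$, or $0$ if there is none. The map $i\mapsto i'$ is injective, again by (10).

Put $\psi_i=\psi_{\mu_i,\nu_i}$ and $e_i=C_N\sum_jw_j(R+|\mu_j-\mu_i|)^{-N}$, where $j$ runs over both mixtures. Lemma E.1 gives
$$P_\pi\psi_i\ge w_i-O(w_i/R)-e_i,\qquad P_{\pi'}\psi_i\le w'_i+w_i/R+e_i.$$

The frequency $\xi$ in (5) has norm at most $1/\delta$ and density $O(R^d)$. By the Cauchy-Schwarz inequality, $|P_\pi\psi_i-P_{\pi'}\psi_i|\lesssim R^{d/2}\|\varphi_\pi-\varphi_{\pi'}\|_*$. Consequently,
$$(w_i-w'_i)_+\lesssim w_i/R+e_i+R^{d/2}\|\varphi_\pi-\varphi_{\pi'}\|_*.$$

By (10), any unit ball contains the means of at most $\tau^C$ components of $\pi$. Hence $\sum_ie_i\le1/R$ once $N$ is a large enough constant. Now couple $i$ to $i'$ with mass $\min(w_i,w'_i)$, for each regular $i$. These pairs have $J\le\tau^\epsilon$ by (11). Summing the last display over $i$ bounds the remaining mass and proves (15). ∎

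### E.4 Theorem 3.3

There are at most $n\tau^C$ candidates $(z,\nu)$. Condition on the sample near $z$, apply Hoeffding's inequality to the others, and take a union bound. Since $nw_0^2\ge\tau$, with probability at least $1-1/(2\tau)$ every sample mean is within $w_0/10$ of $P_\pi\psi_{z,\nu}$. With the same probability, each of the at most $\tau^B$ components has a sample within $R$ of its mean. Assume that both events hold.

Let $P=\mathcal N(z,\Sigma_{\nu^\perp})$ be a candidate, and take $z$ as the origin. Since $q=1$, the complement of the subspace attached to $P$ is the line through $\nu^*$. If $G_i$ interacts with $(z,\nu)$, then Lemma E.1(iii) and (9) give $J(P,G_i)\lessapprox1$. By (2) and separation, at most one component interacts with any candidate.

By Lemma E.1(ii), the non-interacting components contribute at most $w_0/10$ in total to $P_\pi\psi_{z,\nu}$. So every core candidate interacts with exactly one component. Conversely, Lemma E.1(i) shows that the candidate nearest to the mean and normal of each component is core.

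Let $P,P'$ be core. If they interact with the same component, (2) and (3) give $D(P,P')\lessapprox1$. If they interact with different components, the same inequalities give $\tau^\epsilon\lessapprox(1+D(P,P'))^2$. They are therefore joined exactly in the first case. ∎

## F Proof of Theorem 3.2(b)

Let $m=\min(k+1,q)$, and put
$$s=\delta^{1/m+\epsilon},\qquad U=\delta^{-\epsilon/4}=\tau^{\epsilon/8}.$$
Choose a prime $L\in[U,2U]$.

We use the Gaussians (14), with $A$ supported on its upper left $m\times m$ block, and we identify $A$ with that block. The unused coordinates are independent of the rest and have a fixed law, so we discard them. Thus $y\in\mathbb R^m$ has conditional mean $A\tilde t$, where $\tilde t=(1,t_1,\dots,t_{m-1})$.

The family consists of the $G_A$ with $A\in s\mathbb Z^{m\times m}$ and $\|A\|_F\le c_0$. It is $(\gamma_{\rm rec}-\epsilon)$-separated and has at most $\tau^{d^2}$ members. We partition it by the residue of $\operatorname{tr}(A/s)$ modulo $L$.

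**Reduction to characters.** On the whole lattice $s\mathbb Z^{m\times m}$, let $w(A)$ be the probability weights proportional to $\exp(-U^2\|A\|_F^2/2)$. The matrices with $\|A\|_F>c_0$ have total weight at most $e^{-cU^2}$. Here and below, powers of $\delta$ are absorbed by decreasing $c$.

For $0\le j<L$, define the complex measure
$$Q_j=\sum_Aw(A)\,e^{2\pi ij\operatorname{tr}(A/s)/L}\,G_A.$$
Then $Q_0$ is a probability measure, and
$$L\sum_{\operatorname{tr}(A/s)\equiv l}w(A)\,G_A=\sum_{j=0}^{L-1}e^{-2\pi ijl/L}\,Q_j.$$
Let $\pi_l$ be obtained from the left side by deleting the terms with $\|A\|_F>c_0$ and normalizing. It suffices to prove that $Q_j$ has total variation at most $e^{-cU^2}$ for $j\ne0$. Indeed, every $P_{\pi_l}$ is then within $e^{-cU^2}$ of $Q_0$, and $U^2=\tau^{\epsilon/4}$.

**Poisson summation.** Fix $j\ne0$. Factor the Gaussian density of $t$ out of $Q_j$ and take the Fourier transform in $y$. The result is $\Psi(\xi\tilde t^{\,T})\,e^{-\delta^2|\xi|^2/2}$, where
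$$\Psi(\Omega)=\sum_Aw(A)\exp\Big(i\Big\langle A,\ \Omega+\frac{2\pi j}{Ls}I\Big\rangle\Big).$$
Apply Poisson summation to this sum and to the normalizing constant of $w$, keeping only the zero term of the latter. This gives
$$|\Psi(\Omega)|\le\sum_{N\in\mathbb Z^{m\times m}}\exp\Big(-\frac{\|\Omega+\Omega_N\|_F^2}{2U^2}\Big),\qquad\Omega_N=\frac{2\pi}{Ls}(jI+LN).\tag{16}$$

**The determinant.** The data involve $\Psi$ only at matrices of rank at most one, and the $\Omega_N$ stay far from these in the relevant range. Indeed,
$$\det(jI+LN)\equiv j^m\not\equiv0\pmod L,$$
so this determinant is a nonzero integer. Hence
$$|\det\Omega_N|\ge(Ls)^{-m}\ge2^{-m}U^{3m}/\delta.$$

Let $\Omega=\xi\tilde t^{\,T}$ with $|\xi|\le U/\delta$ and $|\tilde t|\le U$. Suppose that $\|\Omega+\Omega_N\|_F\le U^2$. Then the largest singular value of $\Omega_N$ is at most $2U^2/\delta$, and all the others are at most $U^2$. This gives $|\det\Omega_N|\le2U^{2m}/\delta$, a contradiction for large $U$.

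All the $\Omega_N$ are therefore farther than $U^2$ from $-\Omega$. They are also at distance at least $1$ from each other. So (16) yields $|\Psi(\Omega)|\le e^{-cU^2}$.

**Conclusion.** For $|\xi|>U/\delta$, use $|\Psi|\le1$ and the factor $e^{-\delta^2|\xi|^2/2}$. Fourier inversion now shows that the density of $Q_j$ has modulus at most $e^{-cU^2}$ wherever $|\tilde t|\le U$. Its integral over $\{|\tilde t|\le U,\ |y|\le2U\}$ obeys a bound of the same form. Outside this region we use $|Q_j|\le Q_0$, and $Q_0$ gives the outside mass at most $e^{-cU^2}$. Hence $Q_j$ has total variation at most $e^{-cU^2}$. ∎
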